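# On the singularities of regularized one-parametric variational inequalities.

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper a smooth one-parametric variational inequality is perturbed only by a Tikhonov term $\varepsilon R(x)+b$, where the Jacobian of $R$ is nonsingular on the tangent spaces of the constraints. For almost all $(\varepsilon,b)$ the critical points satisfying the LICQ are classified. Besides the Types 1 and 2 of Jongen, Jonker and Twilt, there are only points where the parameter is stationary to finite order along the critical curve. This order exceeds by one the size of a Jordan block.

For gradient problems with $R=\nabla q$, the order equals the order of contact between the graph of $q$ and one of its tangent lines. An analytic $q$ with nonsingular Hessian leaves only quadratic turning points, for every objective, if and only if it is convex, concave, or its graph lies in a quadric. For zero-sum games with separated constraints, the quadratic regularizers are the only analytic ones with positive definite Hessians that achieve this for every payoff.

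**Keywords:** one-parametric variational inequalities, Tikhonov regularization, turning points, zero-sum games, quadrics

## 1 Introduction.

Let $U\subset\mathbb R^n$ be open and connected and let $(F,H,G):U\times\mathbb R\to\mathbb R^{n+m+p}$ be smooth, that is, of class $C^\infty$. For each $t$, the problem $VI(F,H,G)$ asks for a point $x$ of
$$M(t)=\{x\in U\mid H(x,t)=0,\ G(x,t)\ge0\}$$
with $F(x,t)^T(x'-x)\ge0$ for all $x'\in M(t)$. Continuation methods trace the critical curves of the associated KKT-system.

Jongen, Jonker and Twilt [7] described five generic types of points on these curves for optimization problems. Gómez Bofill [4] carried the five types over to variational inequalities and called a problem regular if nothing else occurs. He proved that almost every perturbation
$$\big(F+Ax+b,\ (H,G)+Cx+d\big)\tag{1}$$
is regular, where $A$ ranges over all $n\times n$ matrices. The corresponding result for optimization problems is due to Rückmann and Tammer [11].

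Smaller perturbations are known to give non-degeneracy when there is no parameter (see e.g. [12], [1]), or for almost all parameter values (see [5], [6]). These results do not determine the singularities at the remaining values. In [6] it is an assumption that they are folds.

The perturbation commonly used for variational inequalities is the Tikhonov term (see e.g. [3]),
$$F_{\varepsilon,b}(x,t)=F(x,t)+\varepsilon R(x)+b,\qquad(\varepsilon,b)\in\mathbb R^{n+1}.\tag{2}$$
Here $R(x)=x$ or, for instance, $R$ is the gradient of an entropy. We ask which singularities survive (2). For almost all $(\varepsilon,b)$, at points satisfying the linear independence constraint qualification (LICQ), and under a nonsingularity condition on $DR$, the answers are the following.

- Only the quadratic turning point (Type 3) can degenerate. It is replaced by $t-\bar t\sim\theta^{k+1}$, where $k$ is the size of a Jordan block of the reduced Jacobian (Theorem 1).
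- If $F$ is a gradient and $R=\nabla q$, then $k+1$ is the order of contact of the graph of $q$ with its tangent line in the direction of the curve (Theorem 2).
- An analytic $q$ with nonsingular Hessian forces $k=1$ for all objectives exactly when the Hessian is definite or the graph lies in a quadric (Theorem 3).
- For zero-sum games with separated constraints, Euclidean regularization forces $k=1$, although Jordan blocks are present. Entropic regularization does not (Theorem 4).

The closest earlier results concern quasilinear systems of first order. Vergallo and Ferapontov [13] proved that Hamiltonian systems in Jordan (Toeplitz) block form are linearly degenerate. This is the local fact behind the unconstrained case of Theorem 3 with a quadratic $q$. Our argument needs no normal form and applies to arbitrary $q$ and to constraints. Singularities of Jordan block systems are studied in [8] and [9], and Example 2 below was derived from the Jordan chain considered there. The characterization of quadrics that we use is the classical theorem of Maschke, Pick and Berwald (see [10]).

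The second section treats arbitrary mappings $F$. The third is devoted to gradient problems and games.

## 2 Regularized one-parametric variational inequalities.

We write $z=(x,t)$, denote the active index set by $J_0(z)$, and use $\nabla$ for the gradient in $x$. For $K\subset\{1,\dots,p\}$ put $s=m+|K|$, $\nu=(\lambda,\mu)\in\mathbb R^s$ and
$$\Pi_K=(H,G_K),\qquad T_K(z)=\ker D_x\Pi_K(z),$$
$$\mathsf L_K(z,\nu)=F(z)-D_x^T\Pi_K(z)\,\nu,\qquad \mathsf H_K=(\mathsf L_K,\Pi_K).$$
For a matrix $A$ and a subspace $T$, the symbol $A|_T$ stands for $W^TAW$, where the columns of $W$ are a basis of $T$. The empty matrix counts as nonsingular.

If $D_x\Pi_K$ has rank $s$, then $D_{(x,\nu)}\mathsf H_K$ and $D_x\mathsf L_K|_{T_K}$ have the same corank. Their determinants differ by a nonzero factor that depends only on $D_x\Pi_K$ and $W$ (see [4, Remark 17]).

A feasible point is a *generalized critical point* (g.c. point) if $F$ and the active gradients are linearly dependent there. Under the LICQ this means $\mathsf H_{J_0(z)}(z,\nu)=0$ for a unique $\nu$.

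### 2.1 The singularities.

**Definition 1** *(see [4], [7])*
Let $\bar z$ be a g.c. point satisfying the LICQ, with $K=J_0(\bar z)$ and multipliers $\bar\nu=(\bar\lambda,\bar\mu)$.

- **Type 1:** All $\bar\mu_j\neq0$, and $D_{(x,\nu)}\mathsf H_K$ is nonsingular.
- **Type 2:** Exactly one multiplier $\bar\mu_l$ vanishes, and the Jacobians in $(x,\nu)$ of $\mathsf H_K$ and $\mathsf H_{K\setminus\{l\}}$ are nonsingular. The derivative $\gamma$ of $g_l$ along the $t$-parametrized zero curve of $\mathsf H_{K\setminus\{l\}}$ is nonzero.
- **Type 3($k$)**, $k\ge1$: All $\bar\mu_j\ne0$, and $D\mathsf H_K$ has full rank. A regular parametrization of the zero curve of $\mathsf H_K$ through $(\bar z,\bar\nu)$ satisfies
$$t(\theta)=\bar t+c\,\theta^{k+1}+O(\theta^{k+2}),\qquad c\ne0.$$

**Remark 1**
Type 3(1) is the Type 3 of [4], by Remark 4 of that paper. At a point of Type 3($k$) the matrix $D_{(x,\nu)}\mathsf H_K$ has corank one, with kernel spanned by $(\dot x(0),\dot\nu(0))$. The LICQ gives $r=\dot x(0)\neq0$. We call $r$ the *direction* of the point.

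**Definition 2**
The constraints are *regular* if the following holds at each feasible $\bar z$ violating the LICQ, where $K=J_0(\bar z)$.

1. $D_x\Pi_K$ has rank $s-1$.
2. A vector $\bar\nu$ spanning its left kernel satisfies $\bar\nu^TD_t\Pi_K\ne0$ and $\bar\mu_j\neq0$ for all $j\in K$.
3. Either $s=n+1$, or $s\le n$ and $Q=W^TD_x^2(\bar\nu^T\Pi_K)W$ is nonsingular, where $W$ is a basis matrix of $T_K(\bar z)$.

These are the conditions of the Types 4 and 5 in [4] that do not involve $F$. Without them no $F$ gives a regular problem. Such a point is of **Type 4** if $s\le n$ and $F^TWQ^{-1}W^TF\neq0$. It is of **Type 5** if $s=n+1$ and, for each $l\in K$, the expansion of $F(\bar z)$ in the basis formed by the gradients of $\Pi_{K\setminus\{l\}}$ has only nonzero $\mu$-coefficients.

**Definition 3**
A smooth $R:U\to\mathbb R^n$ is *admissible* if $DR(x)|_{T_K(z)}$ is nonsingular for every feasible $z$ satisfying the LICQ and every $K\subset J_0(z)$.

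If $DR$ is positive definite, then $R$ is admissible for all constraints.

### 2.2 The order of the singular points.

From now on $\mathsf L_K$ and $\mathsf H_K$ refer to the mapping (2). Fix $K$ with $s\le n$. Let $Z$ be the set of $z$ such that $\Pi_K(z)=0$, $D_x\Pi_K(z)$ has rank $s$, and $DR|_{T_{K'}(z)}$ is nonsingular for all $K'\subset K$. Then $Y=Z\times\mathbb R^s$ is a manifold of dimension $n+1$, with points $y=(z,\nu)$. Define
$$B(y,\varepsilon)=D_x^T\Pi_K(z)\nu-F(z)-\varepsilon R(x),\qquad \Psi(y,\varepsilon)=(\varepsilon,B(y,\varepsilon)).$$
The fibre of $\Psi:Y\times\mathbb R\to\mathbb R^{n+1}$ over $(\varepsilon,b)$ is the zero set of $\mathsf H_K$ in $Y$.

The Jacobian $D\mathsf H_K$ does not depend on $b$. Put
$$P(y,\varepsilon)=P_K(y,\varepsilon)=\det D_{(x,\nu)}\mathsf H_K .$$
For each $y$ this is a polynomial in $\varepsilon$ of degree exactly $n-s$. The multiplicity of a root is the algebraic multiplicity of the eigenvalue zero of
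$$\big(DR|_{T_K}\big)^{-1}\big(D_x\mathsf L_K|_{T_K}\big).\tag{3}$$

Let $X(y,\varepsilon)$ be the vector of signed maximal minors of $D\mathsf H_K$, with the sign chosen so that its $t$-component is $P$. It lies in the kernel of $D\mathsf H_K$, so it is tangent to $Y$ and to the fibres of $\Psi$. It is nonzero exactly where $D\mathsf H_K$ has full rank, that is, where $\Psi$ is a submersion.

For $1\le k\le n-s$ consider
$$N_k=\{\partial_\varepsilon^{k-1}P=0,\ \partial_\varepsilon^kP\ne0\},\qquad S_k=N_k\cap\{P=\dots=\partial_\varepsilon^{k-1}P=0\}.$$
The set $N_k$ is a manifold of dimension $n+1$, locally a graph $\varepsilon=\omega(y)$. The sets $S_k$ cover $\{P=0\}$. For $l\in K$ let $Y^l=\{y\in Y\mid\mu_l=0\}$. We define $E_K\subset\mathbb R^{n+1}$ as the union, over all $k$ and $l$, of the following sets:

- **(E1)** the critical values of $\Psi|_{N_k}$;
- **(E2)** the images of the points of $S_k$ that are not Lebesgue density points of $S_k$ in $N_k$;
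- **(E3)** the critical values of $\Psi|_{Y^l\times\mathbb R}$;
- **(E4)** the images of the points of $Y^l\times\mathbb R$ at which $P_K$, $P_{K\setminus\{l\}}$ or a second $\mu_j$ vanishes.

**Remark 2**
The set $E_K$ has measure zero. For (E1) and (E3) this is Sard's theorem. The sets (E2) and (E4) are smooth images of null subsets of manifolds of dimension $n+1$. For (E2) this follows from the density theorem. For (E4) it follows from Fubini's theorem, since $P_K$ and $P_{K\setminus\{l\}}$ are nonzero polynomials in $\varepsilon$ at every $y\in Y^l$.

**Lemma 1**
*A smooth function vanishing on a measurable set $S$ is flat at each density point of $S$.*

**Proof:**
Otherwise the first nonzero form in its Taylor series is nonzero on an open cone. The function then has no zeros in a smaller truncated cone with vertex at the point. Such a cone has positive density. □

We write $\operatorname{ord}$ for the order of the zero of a function at the origin.

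**Proposition 1**
*Let $(\bar y,\bar\varepsilon)\in S_k$ and $\Psi(\bar y,\bar\varepsilon)=(\bar\varepsilon,\bar b)\notin E_K$. Then $X(\bar y,\bar\varepsilon)\neq0$, and $Y$ has local coordinates $y(\theta,b)$ with*
$$y(0,\bar b)=\bar y,\qquad B(y(\theta,b),\bar\varepsilon)=b,\qquad\partial_\theta y=X(y,\bar\varepsilon).$$
*Along the curve $b=\bar b$ they satisfy*
$$\operatorname{ord}\partial_\theta t=k,\qquad\operatorname{ord}\partial_\varepsilon P=k-1,\qquad\nabla_b\,\partial_\theta t=O(\theta^k).\tag{4}$$

**Proof:**
By (E1), $\Psi|_{N_k}$ is a local diffeomorphism at $(\bar y,\bar\varepsilon)$. Hence $X\neq0$ there, and $X$ is transversal to $N_k$, which means $D\omega\cdot X\ne0$. The hypersurface $\{\omega=\bar\varepsilon\}$ of $Y$ is therefore transversal to $X$, and $B(\cdot,\bar\varepsilon)$ maps it locally diffeomorphically onto a neighbourhood of $\bar b$. Starting the flow of $X$ on this hypersurface gives the coordinates. In them,
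$$\bar\varepsilon-\omega(y(\theta,b))=\theta\,a(\theta,b),\qquad a(0,\bar b)\ne0,$$
with a smooth $a$. Expand
$$P(y,\varepsilon)=\sum_{j=0}^{n-s}c_j(y)\,(\varepsilon-\omega(y))^j .$$
We have $c_k(\bar y)\neq0$. The functions $c_0,\dots,c_{k-1}$ vanish on the projection of $S_k$, so they are flat at $\bar y$ by (E2) and Lemma 1. Up to flat functions, $P(y(\theta,b),\bar\varepsilon)$ is thus $\theta^k$ times a nonvanishing smooth function, and $\partial_\varepsilon P$ is $\theta^{k-1}$ times such a function. Since $\partial_\theta t=P$, (4) follows. □

**Theorem 1**
*Let $R$ be admissible. For almost all $(\varepsilon,b)$ the problem $VI(F_{\varepsilon,b},H,G)$ has the following properties.*

1. *Each g.c. point satisfying the LICQ is of Type 1, of Type 2, or of Type 3($k$) for some $k$.*
2. *At a point of Type 3($k$), the matrix (3) has exactly one Jordan block with eigenvalue zero, and its size is $k$.*
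3. *If the constraints are regular, all other g.c. points are of Type 4 or 5.*

**Proof:**
Take $(\varepsilon,b)$ outside all the sets $E_K$. Let $\bar z$ be a g.c. point with the LICQ and $K=J_0(\bar z)$. By admissibility $\bar y=(\bar z,\bar\nu)\in Y$.

Suppose that $\bar\mu_l=0$. By (E4) all conditions of Type 2 hold, except possibly $\gamma\ne0$. Take the tangent vector of the zero curve of $\mathsf H_{K\setminus\{l\}}$ and extend it by a zero $\mu_l$-component. If $\gamma=0$, this nonzero vector lies in the kernel of $D\mathsf H_K$ and is tangent to $Y^l$. This contradicts (E3), so the point is of Type 2.

Suppose now that all $\bar\mu_j\neq0$. If $P\ne0$, the point is of Type 1. Otherwise $(\bar y,\varepsilon)\in S_k$ for exactly one $k$, which is the algebraic multiplicity of the eigenvalue zero of (3). By Proposition 1 the point is of Type 3($k$). By Remark 1 the geometric multiplicity is one. This proves 1 and 2.

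For 3, let $\bar z$ be as in Definition 2. Then $D\Pi_K(\bar z)$ has rank $s$. If $s=n+1$, the point is an isolated zero of $\Pi_K$. If $s\le n$, the nearby zeros at which $D_x\Pi_K$ loses rank are the critical points of $t$ on the manifold $\{\Pi_K=0\}$. The Hessian of $t$ at $\bar z$ is $-Q/(\bar\nu^TD_t\Pi_K)$, so $\bar z$ is isolated among them. Hence the LICQ fails at only countably many feasible points, and these do not depend on $(\varepsilon,b)$. At each of them, Type 4 or 5 fails only if $F_{\varepsilon,b}(\bar z)$ is a zero of one of finitely many nonzero linear or quadratic forms. This excludes a null set of $(\varepsilon,b)$. □

**Example 1**
Let $m=p=0$ and $R(x)=x$. With the convention $x_{n+1}=t$, put
$$F^0_i(x,t)=\binom ni\frac{x_1^{i+1}}{i+1}-x_{i+1},\qquad i=1,\dots,n.$$
The system $F^0+\varepsilon x+b=0$ has full rank and determines $x_2,\dots,x_n,t$ successively as functions of $x_1$. Differentiation gives $x_{i+1}'=\binom nix_1^i+\varepsilon x_i'$, and therefore $t'=(x_1+\varepsilon)^n$. For *every* $(\varepsilon,b)$ there is a point of Type 3($n$).

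If $R$ is any smooth mapping with $DR(x^0)$ nonsingular, take $F=F^0(R(x)-R(x^0),t)$. In the local coordinates $R(x)-R(x^0)$ the same computation gives a point of Type 3($n$) for all small $(\varepsilon,b)$. So for $n\geq2$ no such $R$ makes all variational inequalities regular.

A diagonal matrix in place of the scalar $\varepsilon$ removes this obstruction.

**Corollary 1**
*If the constraints are regular, then $VI(F+\Lambda x+b,H,G)$ is regular for almost all pairs of a diagonal matrix $\Lambda$ and a vector $b$.*

**Proof:**
Take $R(x)=x$ and fix $K$ and $y$. The determinant $P(y,\Lambda)$ belonging to $F+\Lambda x$ is a nonzero polynomial that is affine in each entry of $\Lambda$. It is therefore square-free, and so is $P(y,\Lambda+\varepsilon I)$ as a polynomial in $(\Lambda,\varepsilon)$. Its leading coefficient in $\varepsilon$ is a nonzero constant. By Gauss's lemma its discriminant in $\varepsilon$ is a nonzero polynomial in $\Lambda$.

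By Fubini's theorem, for almost all $\Lambda$ the sets $S_k$, $k\ge2$, belonging to $F+\Lambda x$ are null in $N_k$. They then have no density points, so their images lie in (E2). By Theorem 1, the mapping $F+(\Lambda+\varepsilon I)x+b$ gives a regular problem for almost all $(\varepsilon,b)$. The set of non-regular pairs $(\Lambda,b)$ is the projection of a Borel set, hence Lebesgue measurable. A second use of Fubini's theorem shows that it is null. □

## 3 Gradient problems and zero-sum games.

### 3.1 The order of contact.

Let $F=\nabla f$ and $R=\nabla q$, with smooth functions $f(x,t)$ and $q(x)$. The Hessian of $q$ may be indefinite, so the matrix (3) need not be diagonalizable.

**Theorem 2**
*Let $\nabla q$ be admissible. For almost all $(\varepsilon,b)$, each point $(\bar x,\bar t)$ of Type 3($k$) with direction $r$ satisfies*
$$q(\bar x+\sigma r)=q(\bar x)+\sigma\,Dq(\bar x)r+c\,\sigma^{k+1}+O(\sigma^{k+2}),\qquad c\neq0.$$

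**Proof:**
Take $(\bar\varepsilon,\bar b)$ outside all the sets $E_K$ and use the coordinates of Proposition 1. A dot denotes $\partial_\theta$ along $b=\bar b$, and we may assume $r=\dot x(0)$.

*Step 1.* Consider along the curve the symmetric matrix
$$\mathsf M(\theta)=\begin{pmatrix}D_x\mathsf L_K&-D_x^T\Pi_K\\-D_x\Pi_K&0\end{pmatrix},\qquad\det\mathsf M=(-1)^sP .$$
Differentiating $\mathsf H_K=0$ and using $\dot t=O(\theta^k)$ gives $\mathsf M\xi=O(\theta^k)$ for $\xi=(\dot x,\dot\nu)$.

Complete $\xi(\theta)$ by constant columns to an invertible matrix $V(\theta)$. The first row and the first column of $V^T\mathsf MV$ are $O(\theta^k)$. Hence all its cofactors are $O(\theta^k)$, except the one in position $(1,1)$. That one is nonzero at $\theta=0$, because $\mathsf M(0)$ has corank one.

Now differentiate $\det(V^T\mathsf MV)$ in $\varepsilon$, keeping $y$ and $V$ fixed. Since $\partial_\varepsilon\mathsf M=\operatorname{diag}(D^2q,0)$, we get
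$$\partial_\varepsilon P=a(\theta)\,D^2q(x(\theta))(\dot x,\dot x)+O(\theta^k),\qquad a(0)\neq0 .$$
By (4),
$$\operatorname{ord}\,D^2q(x(\theta))(\dot x,\dot x)=k-1.\tag{5}$$

*Step 2.* We show that $x(\theta)$ is a straight line up to order $k$. Regard
$$v=f(x,t)+\bar\varepsilon q(x)+b^Tx,\qquad\tau=D_tf-\nu^TD_t\Pi_K$$
as functions of $(\theta,b)$. The equations $\mathsf L_K=0$ and $\Pi_K=0$ yield
$$dv=\nu^TD_x\Pi_K\,dx+D_tf\,dt+x^Tdb=\tau\,dt+x^Tdb .$$
Thus $\partial_\theta v=\tau\,\partial_\theta t$ and $\nabla_bv=x+\tau\nabla_bt$. Equality of the mixed derivatives gives
$$\partial_\theta x=\partial_\theta t\ \nabla_b\tau-\partial_\theta\tau\ \nabla_bt.\tag{6}$$
By (4) we have $\dot t=O(\theta^k)$ and $\nabla_bt(\theta,\bar b)=\nabla_bt(0,\bar b)+O(\theta^{k+1})$. Therefore
$$\dot x(\theta)=-\dot\tau(\theta)\,\nabla_bt(0,\bar b)+O(\theta^k).$$
At $\theta=0$ the left side is $r\ne0$, so $\dot\tau(0)\neq0$. With $\sigma(\theta)=(\tau(\theta)-\tau(0))/\dot\tau(0)$ we obtain
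$$\dot x=\dot\sigma\,r+O(\theta^k),\qquad x(\theta)=\bar x+\sigma(\theta)r+O(\theta^{k+1}),\qquad\dot\sigma(0)=1 .$$

*Step 3.* Put $\phi(\sigma)=q(\bar x+\sigma r)$. Step 2 gives
$$D^2q(x(\theta))(\dot x,\dot x)=\dot\sigma^2\phi''(\sigma(\theta))+O(\theta^k).$$
By (5), $\operatorname{ord}\phi''=k-1$, which is the assertion. □

**Remark 3**
If $q$ is a polynomial of degree $d$, Theorems 1 and 2 give $k\le\min\{n,d-1\}$, whatever $f$ is. The next example attains both bounds.

**Example 2**
Let $m=p=0$ and $\mathsf W(\sigma)=1+x_1\sigma+\dots+x_n\sigma^n$. Define polynomials $a_j(x)$ and $w_j(x)$ by
$$\log\mathsf W=\sum_ja_j\sigma^j,\qquad1/\mathsf W=\sum_jw_j\sigma^j .$$
Then $\partial a_j/\partial x_i=w_{j-i}$. Put
$$q=a_{n+1},\qquad f=x_1a_{n+1}+a_{n+2}-tx_1 .$$
The polynomial $q$ has degree $n+1$. Its Hessian has $-1$ on the antidiagonal and zeros below it, so it is nonsingular. The graph of $-q$ is the Cayley hypersurface of [2].

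With $\rho=x_1+\varepsilon$, the critical equations are
$$\rho\,w_{n+1-i}+w_{n+2-i}+\delta_{i1}(q-t)+b_i=0,\qquad i=1,\dots,n .$$
They form a triangular system of full rank for $x_2,\dots,x_n,t$. Since $w_1=-x_1$, the equations with $i\ge2$ say that
$$(1+\rho\sigma)/\mathsf W=1+\varepsilon\sigma-b_n\sigma^2-\dots-b_2\sigma^n+\kappa\sigma^{n+1}+O(\sigma^{n+2}),$$
where $\kappa=\rho w_n+w_{n+1}$. Take logarithms and compare the coefficients of $\sigma^{n+1}$. Together with the first equation this gives
$$t=\kappa+q+b_1=\frac{(-1)^n}{n+1}(x_1+\varepsilon)^{n+1}+\text{const}.$$
So a point of Type 3($n$) occurs for every $(\varepsilon,b)$.

### 3.2 Regularizers that leave only quadratic turning points.

A *quadric* is the zero set in $\mathbb R^{n+1}$ of a nonzero polynomial of degree at most two. We include a proof of the classical facts that we need.

**Lemma 2** *(see [10])*
*Let $D^2q$ be nonsingular and indefinite on $U$.*

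1. *If the graph of $q$ lies in a quadric and $D^2q(\bar x)(r,r)=0$, then $q(\bar x+\sigma r)$ is affine in $\sigma$ near zero.*
2. *If $D^2q(x)(r,r)=0$ implies $D^3q(x)(r,r,r)=0$ for all $x$ and $r$, then the graph of $q$ lies in a quadric.*

**Proof:**
1. After an affine change of coordinates, $\bar x=0$ and $q=\hat q+O(|x|^3)$ with a quadratic form $\hat q\ne0$. Comparing terms of degree at most two shows that the equation of the quadric reads
$$q\,(c+\ell(x)+c'q)=c\,\hat q$$
with $\ell$ linear. If $c=0$, the terms of degree three and four give $\ell=0$ and $c'=0$, and the polynomial is zero. Hence $c\neq0$. So near the origin $q$ vanishes wherever $\hat q$ does.

2. Subscripts denote derivatives, and $(q^{ij})$ is the inverse Hessian. A nonsingular indefinite quadratic form divides every form that vanishes on its null cone. Thus
$$q_{ijk}=\alpha_iq_{jk}+\alpha_jq_{ik}+\alpha_kq_{ij}$$
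for some coefficients $\alpha_i$. Contraction with $q^{ij}$ gives $(n+2)\alpha_k=\partial_k\log|\det D^2q|$. With $w=|\det D^2q|^{-1/(n+2)}$ this becomes
$$wq_{ijk}+w_iq_{jk}+w_jq_{ik}+w_kq_{ij}=0.\tag{7}$$
Differentiate in $x_l$ and subtract the equation with $k$ and $l$ interchanged:
$$w_{il}q_{jk}+w_{jl}q_{ik}=w_{ik}q_{jl}+w_{jk}q_{il}.$$
Contraction with $q^{jk}$ gives $w_{il}=c\,q_{il}$ for a function $c$. One more differentiation gives $c_kq_{il}=c_lq_{ik}$, and $c$ is constant because $n\ge2$. Hence $w=cq+\ell$ with $\ell$ affine. Now (7) states that all third derivatives of $\frac c2q^2+\ell q$ vanish. This function is therefore a polynomial of degree at most two in $x$. The resulting equation for the graph is nontrivial, since $w\ne0$. □

**Proposition 2**
*Let $q$ be real analytic with nonsingular Hessian. Suppose that $D^2q(x^0)(r,r)=0$ and $D^3q(x^0)(r,r,r)\neq0$ for some $x^0$ and $r$. Then there is a smooth $f$ such that the unconstrained problem with mapping $\nabla f+\varepsilon\nabla q+b$ has a point of Type 3(2) for all $(\varepsilon,b)$ near zero.*

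**Proof:**
After an affine change of coordinates we may assume that $x^0=0$, $r=e_1$ and
$$D^2q(0)=\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus\Delta$$
with a nonsingular $\Delta$. For symmetric matrices $S$ put $\pi(x,S,\varepsilon)=\det(S+\varepsilon D^2q(x))$. For $S^0=\operatorname{diag}(0,1,\dots,1)$ we have
$$\pi(0,S^0,\varepsilon)=-\varepsilon^2\det(I+\varepsilon\Delta).$$
So $\partial_\varepsilon\pi=0$ defines an analytic function $\varepsilon=\Omega(x,S)$ near $(0,S^0)$, with $\Omega(0,S^0)=0$.

The function $\Phi(x,S)=\pi(x,S,\Omega(x,S))$ vanishes at $(0,S^0)$, and $\partial\Phi/\partial S_{11}=1$ there. The equation $\Phi(x,D^2u)=0$ can therefore be solved for $\partial_1^2u$. By the Cauchy–Kovalevskaya theorem it has an analytic solution near zero with
$$u=\tfrac12(x_2^2+\dots+x_n^2),\qquad\partial_1u=0\qquad\text{on }x_1=0 .$$
It satisfies $\nabla u(0)=0$ and $D^2u(0)=S^0$. With $\omega(x)=\Omega(x,D^2u(x))$ we obtain
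$$\det(D^2u+\varepsilon D^2q)=(\varepsilon-\omega(x))^2\,a(x,\varepsilon),\qquad a(0,0)\ne0.\tag{8}$$

We claim that $\partial_1\omega(0)\neq0$. The matrix $A(x)=D^2u+\omega D^2q$ has corank one near zero. Let $r(x)$ be a smooth field spanning its kernel, with $r(0)=e_1$. The adjugate of $A$ is a nonzero multiple of $rr^T$, so the double root in (8) gives $D^2q(r,r)\equiv0$.

Differentiating $Ar=0$ at the origin in a direction $\xi$, and using $\omega(0)=0$, gives
$$D^3u(\xi,e_1,\cdot)+(D\omega\,\xi)\,e_2+S^0\,Dr\,\xi=0 .$$
The first component says that $D^3u(\xi,e_1,e_1)=0$ for all $\xi$. By symmetry, the first term therefore vanishes for $\xi=e_1$. The second component then gives $\partial_1\omega+\partial_1r_2=0$. Differentiating $D^2q(r,r)=0$ in $x_1$ gives $\partial_1^3q+2\partial_1r_2=0$ at the origin. Hence
$$\partial_1\omega(0)=\tfrac12\,\partial_1^3q(0)\neq0 .$$

Extend $u$ from a neighbourhood of zero to $U$ by a cut-off and put $f=u(x)-tx_1$. A point $(x,t)$ near zero is a singular critical point for the parameters
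$$(\varepsilon,b)=\big(\omega(x),\ te_1-\nabla u(x)-\omega(x)\nabla q(x)\big).\tag{9}$$
The mapping (9) sends $0$ to $0$. A vector $(\xi,\zeta)$ in the kernel of its derivative at $0$ satisfies $D\omega\,\xi=0$ and $S^0\xi=\zeta e_1$. The second equation gives $\zeta=0$ and $\xi\in\mathbb Re_1$, and the first then gives $\xi=0$. So (9) covers a neighbourhood of zero.

At each of these points the Jacobian $(A(x),-e_1)$ has full rank. The critical curve has tangent $(r(x),0)$, and $D\omega\,r\ne0$. By (8), $\dot t=P$ has a zero of order exactly two. The point is of Type 3(2). □

**Theorem 3**
*Let $q$ be smooth with nonsingular Hessian on $U$.*

1. *Suppose that $D^2q$ is definite or that the graph of $q$ lies in a quadric. Let $f$ be smooth and let $\nabla q$ be admissible for $(H,G)$. Then, for almost all $(\varepsilon,b)$, all g.c. points of $VI(\nabla f+\varepsilon\nabla q+b,H,G)$ satisfying the LICQ are of Type 1, 2 or 3. If the constraints are regular, the problem is regular for almost all $(\varepsilon,b)$.*
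2. *Suppose that $q$ is real analytic and satisfies neither condition. Then there is a smooth $f$ for which the unconstrained problem is non-regular for all $(\varepsilon,b)$ near zero.*

**Proof:**
In the first case, every tangent line has contact of order two or of infinite order with the graph of $q$. This is clear for a definite Hessian, and otherwise it is Lemma 2 (1). Theorem 2 then forces $k=1$, and Theorem 1 gives the rest. In the second case, Lemma 2 (2) supplies the hypothesis of Proposition 2. □

**Remark 4**
The choice $q=\frac12|x|^2$ shows that a smooth one-parametric optimization problem with regular constraints becomes regular after adding $\frac\varepsilon2|x|^2+b^Tx$ to its objective, for almost all $(\varepsilon,b)$. These $n+1$ parameters replace the full quadratic perturbation of the objective in [11]. The vector $b$ alone is not enough, as $f=x^4-tx$ shows.

Analyticity is used only for the Cauchy–Kovalevskaya theorem. We do not decide whether part 2 holds for every smooth $q$.

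### 3.3 Zero-sum games.

Let $x=(x^1,x^2)\in U=U_1\times U_2$, where both factors have positive dimension. For a smooth payoff $f(x^1,x^2,t)$ and smooth regularizers $\varphi_i:U_i\to\mathbb R$ with positive definite Hessians, put
$$F=(\nabla_{x^1}f,\,-\nabla_{x^2}f),\qquad R=(\nabla\varphi_1(x^1),\,\nabla\varphi_2(x^2)).$$
The constraints are *separated* if each of them depends only on $(x^1,t)$ or only on $(x^2,t)$.

**Theorem 4**

1. *Let $\varphi_1,\varphi_2$ be quadratic polynomials and let the constraints be separated. For every smooth payoff and almost all $(\varepsilon,b)$, all g.c. points of $VI(F_{\varepsilon,b},H,G)$ satisfying the LICQ are of Type 1, 2 or 3. In particular, the problem is regular if the LICQ holds at all feasible points.*
2. *Let $\varphi_1,\varphi_2$ be real analytic and not both quadratic. Then there is a smooth payoff for which the unconstrained problem has a point of Type 3(2) for all $(\varepsilon,b)$ near zero.*

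**Proof:**
Put $\eta=\operatorname{diag}(I,-I)$ and $q=\varphi_1-\varphi_2$. Then
$$\eta F_{\varepsilon,b}=\nabla f+\varepsilon\nabla q+\eta b .$$
For separated constraints, $\eta$ maps each constraint gradient to itself or to its negative. Multiply $\mathsf L_K$ by $\eta$ and reverse the signs of the second player's multipliers. This turns $\mathsf H_K$ into the system of the gradient problem, without changing the types in Definition 1. Each $T_K$ is a product of subspaces of the two factors, so $\nabla q$ is admissible. If both $\varphi_i$ are quadratic, the graph of $q$ lies in a quadric, and Theorem 3 gives part 1.

For part 2, suppose that $D^3\varphi_1(r^1,r^1,r^1)\neq0$ at some point. The case of $\varphi_2$ is symmetric. At any point of $U_2$ choose $r^2$ with $D^2\varphi_2(r^2,r^2)=D^2\varphi_1(r^1,r^1)$. Both vectors $(r^1,\pm r^2)$ are null for $D^2q$. The two values of the cubic form $D^3q$ on them have the sum $2D^3\varphi_1(r^1,r^1,r^1)\ne0$. So Proposition 2 applies to one of them. □

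**Remark 5**
Part 2 covers the entropy on the interiors of two simplices, written in affine coordinates. Subtracting $\varepsilon_0q$ from the payoff moves the open set of bad parameters to a neighbourhood of any prescribed $(\varepsilon_0,0)$.

**Remark 6**
Part 1 holds in spite of Jordan blocks. For $n=2$ use the coordinates $\xi=x^1+x^2$ and $\zeta=x^1-x^2$. The payoff $\frac14\xi^2\zeta$ gives $F=(\frac12\xi^2,\xi\zeta)$ in these coordinates. Its Jacobian is a Jordan block of size two wherever $\zeta\ne0$.

**Remark 7**
The separation of the constraints cannot be dropped. Take $F^0$ from Example 1, the payoff
$$f=(x^1-x^2)^TF^0\big(\tfrac12(x^1+x^2),t\big),$$
the regularizer $R(x)=x$ and the joint constraint $x^1=x^2$. After elimination of the multiplier, the critical equations become
$$F^0(x^1,t)+\varepsilon x^1+\tfrac12(b^1+b^2)=0 .$$
If $\dim x^1\ge2$, this problem is non-regular for every $(\varepsilon,b)$.
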